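# Limits of estimating axial symmetry using finitely many projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Carleman's condition, two random projections identify the axes of symmetry of a planar distribution. This paper studies what $k$ projections achieve when they are compared only up to an error $\epsilon$. Distributions are supported in the unit ball of $\mathbb R^d$, and asymmetry is measured in Wasserstein distance. For each $k$ and $\epsilon$ we construct one distribution for which *every* choice of $k$ directions accepts a false axis with asymmetry at least $2^{-k/\lfloor d/2\rfloor}/\log(1/\epsilon)$, up to a power of $k+\log\log(1/\epsilon)$. For $d=2$ and $k\ge2$ this is sharp, up to such powers and an additive term of order $\epsilon^{1/13}$. Planar directions chosen without regard to the distribution cannot improve on the order $1/(k\log(1/\epsilon))$. In every fixed dimension, of order $\log n$ data-driven directions are necessary and sufficient for the level-set estimator of the axes to have a uniform polynomial rate in this loss.

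*Keywords:* axial symmetry, random projections, Cramér–Wold theorem, lower bounds, stability

*2020 MSC:* 62H12, 62G05, 44A12

## 1. Introduction

The Cramér–Wold theorem reduces the comparison of two multivariate distributions to the comparison of their projections. Under Carleman's condition one random projection is enough (Cuesta-Albertos et al. [5]), and this gives a test of symmetry about a prescribed axis. Finding an unknown axis is harder, because the same directions must reject all false candidates at once.

Cholaquidis, Fraiman, Hernández-Banadik and Nagy [4] proved that in the plane, under Carleman's condition, two random directions do so almost surely. They deduced the consistency, for each fixed distribution, of an estimator that accepts an axis when the empirical projections agree up to a small threshold. Their theorem does not say how asymmetric the distribution can be about an accepted axis, or how much is gained by using more directions, or better ones.

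The closest quantitative results concern two arbitrary distributions on a ball. Bobkov and Götze [2] proved a Hölder bound for their Wasserstein distance when all projections are compared. Cholaquidis [3] showed that if a fixed set of directions leaves an angular gap $\gamma$, projection errors of size $\epsilon$ can hide a distance of order $\gamma/\log(1/\epsilon)$. He also proved that the logarithmic order is sharp under a Remez condition. The phenomenon is familiar in limited-angle tomography [6]. In that lower bound the distributions are constructed after the directions, and one well-chosen direction tells them apart.

Our goal is to reverse this order of choices. We fix the distribution first, and allow the $k$ directions to be selected with full knowledge of it. Theorem 1 gives a distribution that defeats every selection. Theorem 2 shows that in the plane this example is essentially the worst one, so that each further direction roughly halves the error. For random directions, Theorem 3 shows that halving the error requires roughly doubling their number. Omitting powers of $k+\log\log(1/\epsilon)$ in the first row and of $\log(k\log(1/\epsilon))$ in the second, the planar results are as follows.

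| Directions | Worst accepted asymmetry | Range |
|---|---|---|
| best possible | $2^{-k}/\log(1/\epsilon)$ | $2\le k\le \frac1{14}\log_2(1/\epsilon)$ |
| independent and uniform | $k^{-1}/\log(1/\epsilon)$ | $2\le k\le\epsilon^{-1/7}$ |

Section 4 transfers the results on optimal directions to the estimator of [4]. A polynomial rate, uniform over distributions on the ball, requires of order $\log n$ directions however they are chosen, and this many suffice in every fixed dimension. The lower bounds concern procedures that accept an axis when its projections agree. They are not bounds for arbitrary estimators. For $d\ge3$, we leave open whether the exponent $\lfloor d/2\rfloor$ is sharp.

## 2. Setup and motivation

Let $d\ge2$, let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P_d$ be the set of distributions supported in $B$. All axes pass through the origin. For $X\sim P$ and $u\in\mathbb S^{d-1}$, put $R_u=2uu^\top-\mathrm I_d$ and $\mathcal U=\{u:X\overset d=R_uX\}$. Following [4], for a list of directions $\mathfrak H=(h_1,\dots,h_k)$, repetitions allowed, define

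$$g_h(u)=\sup_{t\in\mathbb R}\big|F_{\langle X,h\rangle}(t)-F_{\langle R_uX,h\rangle}(t)\big|,\qquad g_{\mathfrak H}(u)=\frac1k\sum_{j=1}^kg_{h_j}(u),$$

where $F_Y$ is the distribution function of $Y$.

The Wasserstein distance $W_1(X,Y)$ is the supremum of $\mathbb E\phi(X)-\mathbb E\phi(Y)$ over 1-Lipschitz functions $\phi$. The *asymmetry* about $u$ is $a(u)=W_1(X,R_uX)$. For $P\in\mathcal P_d$ it is at most 2, and it vanishes exactly on $\mathcal U$.

**Definition 1.** *The error of $\mathfrak H$ at tolerance $\epsilon$, and the worst-case error of the best $k$ directions, are*

$$\mathcal E(P,\mathfrak H,\epsilon)=\sup\{a(u):g_{\mathfrak H}(u)\le\epsilon\},\qquad \mathcal E_{d,k}(\epsilon)=\sup_{P\in\mathcal P_d}\ \inf_{\mathfrak H\in(\mathbb S^{d-1})^k}\mathcal E(P,\mathfrak H,\epsilon),$$

*with $\sup\emptyset=0$.*

Throughout, $0<\epsilon\le e^{-3}$ and

$$L=\log(1/\epsilon),\qquad \ell=k+\log L.$$

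The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

We use the following case of [2, Theorem 1.1]. If $X$ and $Y$ take values in $B$, then

$$W_1(X,Y)\le C\Big(\sup_hW_1(\langle X,h\rangle,\langle Y,h\rangle)\Big)^{2/(d+2)}.\tag{1}$$

On $[-1,1]$, the distance $W_1$ is at most twice the Kolmogorov distance. Hence, for a prescribed $u$, a single well-chosen direction gives $a(u)\le Cg_h(u)^{2/(d+2)}$. The logarithmic lower bound below is therefore caused entirely by the search over $u$.

## 3. Theoretical results

### 3.1. A distribution that defeats every choice of directions

**Theorem 1.** *For every $d\ge2$, $k\ge1$ and $\epsilon$, there is a centered, absolutely continuous $P\in\mathcal P_d$ whose axes of symmetry are exactly the $d$ coordinate axes, with the following property. For all $h_1,\dots,h_k\in\mathbb S^{d-1}$ there is $u$, at angle at least $\pi/8$ from every true axis, such that*

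$$\max_{j\le k}g_{h_j}(u)\le\epsilon\qquad\text{and}\qquad a(u)\ge\frac{c}{\ell^6}\,\frac{2^{-k/\lfloor d/2\rfloor}}{L}.$$

*In particular, the last expression is a lower bound for $\mathcal E_{d,k}(\epsilon)$.*

We perturb a spherical density by plane waves with random signs. Lemma 1 shows that a projection sees at most one wave. Lemma 2 shows that a few signs always match those of some false reflection.

**Lemma 1.** *Let $v_1,\dots,v_M\in\mathbb S^{d-1}$ span lines with pairwise angles at least $2\beta$, where $0<\beta\le\pi/4$. Let $s_j\in\{-1,0,1\}$, and put*

$$\Lambda=4\log(2^{d+3}M/\epsilon),\qquad\omega=2\Lambda/\beta,\qquad\Phi(x)=\sum_js_j\cos(\omega\langle v_j,x\rangle).$$

*Let $K\ge1$ bound $|\Phi|$ and $\|\nabla\Phi\|/\omega$ on $B$. Let $P$ have density proportional to $(1+\Phi/(2K))\gamma\mathbf 1_B$, where $\gamma$ is the $N(0,\mathrm I_d/\Lambda)$ density. Suppose that $R_u$ permutes the $M$ lines, so that*

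$$\Psi:=\Phi-\Phi\circ R_u=\sum_jb_j\cos(\omega\langle v_j,\cdot\rangle),\qquad|b_j|\le2.$$

*Then:*

*(i) $g_h(u)\le\epsilon$ whenever $h$ makes an angle at least $\beta$ with each line for which $b_j\ne0$;*

*(ii) $a(u)\ge\sum_jb_j^2/(24K^2\omega)$.*

*Proof.* Let $G$ have density $\gamma$, and put $\kappa=2^{d/2}e^{-\Lambda/4}\le\epsilon/(16M)$. Since $\mathbb Ee^{\Lambda\|G\|^2/4}=2^{d/2}$, we have $\mathbb P(G\notin B)\le\kappa$. The normalizing constant $Z$ of $P$ therefore lies in $[1/4,3/2]$. The densities of $X$ and $R_uX$ differ by $\Psi\gamma\mathbf 1_B/(2KZ)$. As $\omega\sin\beta\ge\Lambda$,

$$\mathbb Ee^{\mathrm i\omega\langle z,G\rangle}=e^{-\omega^2\|z\|^2/(2\Lambda)}\le\kappa\qquad\text{if }\|z\|\ge\sin\beta.\tag{2}$$

For (i), suppose $b_j\ne0$ and let $z$ be the component of $v_j$ orthogonal to $h$. The variables $\langle z,G\rangle$ and $\langle h,G\rangle$ are independent, so (2) gives

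$$\big|\mathbb E\cos(\omega\langle v_j,G\rangle)\mathbf 1\{\langle h,G\rangle\le t\}\big|\le\kappa\qquad\text{for all }t.$$

Restricting to $G\in B$ adds at most $\kappa$. Thus $g_h(u)\le 4M\kappa/(2KZ)\le\epsilon$.

For (ii), apply (2) to $v_i\pm v_j$. It shows that

$$\int_B\cos(\omega\langle v_i,x\rangle)\cos(\omega\langle v_j,x\rangle)\gamma(x)\,dx$$

is within $2\kappa$ of $\frac12\mathbf 1\{i=j\}$. Hence $\int_B\Psi^2\gamma\ge(\frac12-2M\kappa)\sum b_j^2\ge\frac14\sum b_j^2$. The claim follows by using the test function $\Psi/(2K\omega)$, which is 1-Lipschitz on $B$. $\square$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $q\ge1$ be an integer and let $N$ be odd, with $C_0q^42^q\le N\le2C_0q^42^q$. Choose uniform signs $s_j=s_{-j}$, $j\in\mathbb Z_N$, independently for the different classes $\{j,-j\}$. With probability at least $3/4$:*

*(a) for every $J\subset\mathbb Z_N$ with $|J|\le q$, some integer $t\in[N/4,3N/4]$ satisfies $s_{t-j}=s_j$ for all $j\in J$;*

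*(b) for every $t\ne0$ in $\mathbb Z_N$, at least $N/4$ indices $j$ satisfy $s_{t-j}\ne s_j$.*

*Proof.* For (a), it suffices to consider $|J|=q$. Choose $t_1,t_2,\dots$ successively in $[N/4,3N/4]$ so that the classes of all the elements $t_i-j$, $j\in J$, are distinct and do not meet $J$. After $i$ choices, at most $2(i+1)q^2$ values of $t$ produce a class already used. At most $q^2$ values solve an equation $2t=j+j'$ with $j,j'\in J$. The interval contains at least $N/3$ integers, so for large $C_0$ we can make at least $N/(10q^2)$ choices.

Given the signs on $J$, these choices succeed independently, each with probability $2^{-q}$. Thus (a) fails with probability at most

$$N^q\exp\Big(-\frac{N}{10q^22^q}\Big)\le\exp\big(q\log(2C_0)+5q^2-C_0q^2/10\big).$$

For (b), fix $t\neq0$. The elements $j$ and $t-j$ lie in the same class for exactly one $j$, so the expected number of disagreements is $(N-1)/2$. Changing one independent sign changes this number by at most 4. By the bounded differences inequality [7, Chapter 9], (b) fails with probability at most $Ne^{-cN}$. Both failure probabilities are below $1/8$ when $C_0$ is large. $\square$

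*Proof of Theorem 1.* Put $r=\lfloor d/2\rfloor$ and $q=\lceil k/r\rceil$, and take $N$ and the signs from Lemma 2. Let $e_1,\dots,e_d$ be the canonical basis. In each plane $E_i=\operatorname{span}(e_{2i-1},e_{2i})$, $i\le r$, take the vectors

$$v_{ij}=\cos(\pi j/N)e_{2i-1}+\sin(\pi j/N)e_{2i},\qquad0\le j<N,$$

and give $v_{ij}$ the sign $s_j$. We use Lemma 1 with $M=rN$ and $\beta=\pi/(2N)$. Then

$$N\le\omega\le CN(k+L)\le C\ell^52^{k/r}L,\qquad\log\omega\le C\ell.\tag{3}$$

At a fixed point, $\Phi$ and each component of $\nabla\Phi/\omega$ are combinations of at most $N$ independent signs, with coefficients bounded by $d$. These functions are $dN\omega$-Lipschitz. Apply Hoeffding's inequality on a $(N\omega)^{-1}$-net of $B$ with at most $(3N\omega)^d$ points. It shows that $K=C\sqrt{N\log\omega}$ is admissible with probability at least $3/4$. Fix signs for which this, (a) and (b) all hold. The resulting density is even, so $P$ is centered.

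We first determine $\mathcal U$. By analyticity and the linear independence of the cosines, $u\in\mathcal U$ if and only if $R_u$ permutes the lines and preserves their signs. Suppose $R_u$ permutes the lines. Two non-orthogonal lines lie in the same plane, so $R_uE_i=E_{i'}$ for some $i'$. Since $R_u=-\mathrm I_d$ on $E_i\cap u^\perp\ne\{0\}$, we have $i'=i$. The identity $R_ux+x=2\langle u,x\rangle u$ now shows that $u\in E_i$ or $u\perp E_i$.

If $u$ is orthogonal to all the planes, then $d$ is odd and $u=\pm e_d$, which is an axis. If $u\in E_i$, then $R_u$ permutes the lines exactly when the polar angle of $u$ in $E_i$ is $\pi t/(2N)$ for an integer $t$. In that case

$$b_{ij}=s_j-s_{t-j},\qquad b_{i'j}=0\quad(i'\ne i).\tag{4}$$

By (b) and the evenness of the signs, $u\in\mathcal U$ exactly when $N$ divides $t$. So the true axes are the coordinate axes.

Now let $h_1,\dots,h_k$ be arbitrary. Call a line *seen* if it makes an angle less than $\beta$ with one of these directions. Each direction sees at most one line, so some $E_i$ contains at most $q$ seen lines. Let $J$ be their set of indices and take $t$ from (a). Let $u\in E_i$ have polar angle $\pi t/(2N)\in[\pi/8,3\pi/8]$.

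By (4), the coefficients of all seen lines vanish, so Lemma 1(i) applies to every $h_j$. By (b), $\sum_jb_{ij}^2\ge N$. Lemma 1(ii) gives $a(u)\ge c/(\omega\log\omega)$, and (3) completes the proof. $\square$

The example in [4, Section 3.2] has no mean and makes exact identification fail with positive probability. A classical device, perturbing the characteristic function away from the observed lines (see [1]), turns our construction into one for which exact identification always fails.

**Corollary 1.** *For every $d\ge2$ and $k\geq1$ there is a centered distribution on $\mathbb R^d$, with a smooth density and moments of all orders, such that for every list $\mathfrak H$ of $k$ directions some $u\notin\mathcal U$ has $g_{\mathfrak H}(u)=0$.*

*Proof.* Let $\psi$ be a radial Schwartz density with $\widehat\psi(\xi)=0$ for $\|\xi\|\ge1$. One such density is the normalized square of the inverse Fourier transform of a smooth radial bump with small support. In the construction above, replace $\gamma\mathbf 1_B$ by $\psi$, and take $K=M$ and $\omega=1/\sin\beta$. The Fourier transform of $\psi\cos(\omega\langle v,\cdot\rangle)$ vanishes on every line through the origin at angle at least $\beta$ from $v$. Thus Lemma 1(i) holds with $g_h(u)=0$. The determination of $\mathcal U$ and the choice of $u$ are unchanged. $\square$

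### 3.2. On the best choice of directions in the plane

**Theorem 2.** *For $d=2$ and $k\ge2$,*

$$\frac c{\ell^6}\,\frac{2^{-k}}L\ \le\ \mathcal E_{2,k}(\epsilon)\ \le\ C\ell^2\,\frac{2^{-k}}L+C\epsilon^{1/13}.$$

The lower bound is Theorem 1. The upper bound rests on Lemmas 3 to 6. Two directions reduce the candidates to a controlled number of small clusters, and each further direction discards half of them.

We begin with some notation. Fix an integer $m\ge1000$, and put $\tau=m^{-4}$ and $\sigma=m^{-10}$. With $T_j$ the Chebyshev polynomials, let

$$f(h)=\big(\mathbb E\,T_j(\langle X,h\rangle)\big)_{1\le j\le m},$$

and give $\mathbb R^m$ the maximum norm. Since $T_j$ has total variation $2j$ on $[-1,1]$, integration by parts gives

$$|f(R_uh)-f(h)|\le2m\,g_h(u).\tag{5}$$

For orthogonal matrices $Q,Q'$ and a set $H\subset\mathbb S^1$, write

$$\rho(Q,Q')=\sup_h|f(Qh)-f(Q'h)|,$$

$$V(H,\delta)=\{Q\in O(2):|f(Qh)-f(h)|\le\delta\text{ for all }h\in H\}.$$

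The pseudometric $\rho$ is invariant under right multiplication. Diameters below refer to $\rho$.

Identify $\mathbb S^1$ with $\mathbb R/2\pi\mathbb Z$, so that $O(2)$ consists of the maps $\theta\mapsto\alpha\pm\theta$. The coordinates of $f$ are trigonometric polynomials of degree at most $m$, bounded by 1. Bernstein's inequality states that $\|\chi'\|_\infty\le m\|\chi\|_\infty$ for every trigonometric polynomial $\chi$ of degree at most $m$. Hence two maps with the same sign, whose parameters differ by $t$, are at distance

$$\Delta(t):=\sup_\theta|f(\theta+t)-f(\theta)|\le m|t|.$$

The first lemma is a standard smoothing argument; compare [3, Lemma 3.4].

**Lemma 3.** *If $\rho(R_u,\mathrm I_2)\le2\tau$, then $a(u)\le C/m$.*

*Proof.* The Jacobi–Anger expansion $e^{\mathrm ity}=\sum_{j\ge0}c_j(t)T_j(y)$ on $[-1,1]$ has $|c_j(t)|\le2\min\{1,(|t|/2)^j/j!\}$. On the disc of radius $m/2$, the characteristic functions of $X$ and $R_uX$ therefore differ by at most $4m\tau+4\sum_{j>m}(e/4)^j\le Cm^{-3}$.

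Let $\phi$ be 1-Lipschitz on $B$ with $\phi(0)=0$. Extend it to a $C$-Lipschitz function supported in $2B$, and convolve with $(m/2)^2\psi(mx/2)$, where $\psi$ is as in the proof of Corollary 1. This changes $\phi$ by at most $C/m$. The Fourier transform of the convolution is bounded by $C$ and supported in the same disc. By Fourier inversion, $|\mathbb E\phi(X)-\mathbb E\phi(R_uX)|\le C/m+Cm^2m^{-3}$. $\square$

If every coordinate of $f$ has oscillation at most $\tau$, Lemma 3 gives $a(u)\le C/m$ for all $u$, which is the bound sought below. We may thus fix a coordinate $f_*$ with oscillation greater than $\tau$.

Given $\delta>0$, let $S_y=\{\theta:|f_*(\theta)-y|\le\delta\}$. Since $f_*$ takes each value at most $2m$ times, $S_y$ is a union of at most $4m$ arcs. Writing $|S_y|$ for its length, we obtain

$$\int_{\mathbb R}|S_y|\,dy=4\pi\delta,\qquad V(\{h_0\},\delta)\text{ is covered by }8m\text{ sets of diameter at most }m|S_{f_*(h_0)}|.\tag{6}$$

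The next lemma adapts the halving argument of Vishkin's deterministic sampling for string matching [9]. Its key step moves the directions already chosen.

**Lemma 4.** *Let $H$ be finite and $\delta\le\tau$. Suppose that $V(H,\delta)$ is covered by $2^j$ sets of diameter at most $\tau$. Then there is a set $H'$ with $|H'|\le|H|+j$ such that $\rho(Q,\mathrm I_2)\le2\tau$ for all $Q\in V(H',2^{-j}\delta)$.*

*Proof.* We use induction on $j$. The case $j=0$ holds because $\mathrm I_2\in V(H,\delta)$. Let $j\ge1$. We can take $H'=H$ unless there are $Q_0\in V(H,\delta/2)$ and $h^*$ with $|f(Q_0h^*)-f(h^*)|>2\tau$. In that case, put $H_1=H\cup\{h^*\}$, $V_1=V(H_1,\delta/2)$ and

$$V_2=V(Q_0H_1,\delta/2)\,Q_0=\{Q:|f(Qh)-f(Q_0h)|\le\delta/2\text{ for all }h\in H_1\}.$$

Both sets lie in $V(H,\delta)$. Evaluation at $h^*$ shows that any element of $V_1$ is at distance greater than $2\tau-\delta\ge\tau$ from any element of $V_2$. No covering set meets both, so one of them is covered by $2^{j-1}$ of the sets. By right invariance, the induction hypothesis applies, with $\delta/2$, to $H_1$ or to $Q_0H_1$. $\square$

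The following lemma propagates periods between overlapping intervals, in the spirit of Fine and Wilf [8].

**Lemma 5.** *For $0<w\le\pi$, there is an arc $A$ of length $w$ such that $V(A,\sigma)$ is covered by $2\lceil4\pi/w\rceil$ sets of diameter at most $\tau$.*

*Proof.* Call $t\in(0,w/2]$ a *period* of an interval if $|f(\theta+t)-f(\theta)|\le2\sigma$ whenever $\theta$ and $\theta+t$ lie in the interval. We claim that some closed interval $A$ of length $w$ has $\Delta(t)\le\tau$ for all its periods.

Otherwise, every such interval has a period with $\Delta>\tau$, and this period exceeds $\tau/m=m^{-5}$. Let $t$ be one for $[0,w]$, and put $D(\theta)=f(\theta+t)-f(\theta)$. Then $|D|\le2\sigma$ on $[0,w/2]$. For $\theta\in(w/2,2\pi]$, take a period $t'>m^{-5}$ of $[\theta-w/2,\theta+w/2]$. We get

$$|D(\theta)-D(\theta-t')|\le|f(\theta+t)-f(\theta+t-t')|+|f(\theta)-f(\theta-t')|\le4\sigma.$$

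At most $7m^5$ such steps lead into $[0,w/2]$. Hence $\Delta(t)\le30m^5\sigma\le\tau$, a contradiction.

Now suppose that $Q,Q'\in V(A,\sigma)$ and $Q'(\theta)=Q(\theta+t)$ with $0<t\le w/2$. If $\theta,\theta+t\in A$, both $f(\theta)$ and $f(\theta+t)$ are within $\sigma$ of $f(Q'\theta)$. So $t$ is a period of $A$, and $\rho(Q,Q')=\Delta(t)\le\tau$. It remains to cut each of the two components of $O(2)$ into arcs of length at most $w/2$, and intersect these with $V(A,\sigma)$. $\square$

The last lemma is a local, quantitative version of the two-step argument in [4, Theorem 1].

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $1/m\le w\le2\pi$, $0<\eta\le1/m$ and $\delta=\eta^{C_1(mw+\log m)}$. Let $A_0$ and $A$ be arcs of length $w$, where $A_0$ contains a maximum point of $|f_*'|$. If $h_0$ and $h$ are independent and uniform on $A_0$ and $A$, respectively, then*

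$$\mathbb P\{V(\{h_0,h\},\delta)\subset V(A,\sigma)\}\ge1-\eta.$$

*Proof.* Put $p=\lceil6mw+12\log_2m\rceil$ and $\lambda=\delta^{1/4}$. Choose $C_1$ so that $\lambda\le\eta^{4p+12}$.

We first prove a Remez-type estimate. Let $\chi$ be a real trigonometric polynomial of degree at most $m$ with $\|\chi\|_\infty\le2$, and let $I$ be an interval of length $w$. Then

$$\sup_I|\chi|\ge m^{-11}\quad\Longrightarrow\quad|\{\theta\in I:|\chi(\theta)|<\lambda\}|\le\eta^3w.\tag{7}$$

Indeed, if the set were larger, it would contain $p$ points with consecutive gaps at least $\eta^3w/p$. The Lagrange interpolant of $\chi$ at these points is bounded on $I$ by

$$\lambda\sum_{i=1}^p\frac{(p/\eta^3)^{p-1}}{(i-1)!\,(p-i)!}\le\lambda(2e/\eta^3)^{p-1}\le m^{-12}.$$

By Bernstein's inequality, the interpolation error is at most $2(mw)^p/p!\le2^{1-p}\le2m^{-12}$. Together these bounds contradict $\sup_I|\chi|\ge m^{-11}$.

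Let $Y=\{y:|S_y|>\lambda^2\}$. By (6), $|Y|\le4\pi\lambda^2$, and a change of variables gives

$$\int_{f_*^{-1}(Y)}|f_*'|\le2m|Y|\le8\pi m\lambda^2.$$

Since $\max|f_*'|\ge\tau/\pi$, estimate (7) applies to $f_*'/m$ on $A_0$. Therefore $|A_0\cap f_*^{-1}(Y)|\le\eta^3w+8\pi m\lambda\le2\eta^3w$, and $f_*(h_0)\notin Y$ with probability at least $1-2\eta^3$.

Fix such an $h_0$. By (6), $V(\{h_0\},\delta)$ is covered by $8m$ sets of diameter at most $m\lambda^2$. From each set not contained in $V(A,\sigma)$, select an element $Q_i\notin V(A,\sigma)$. Applying (7) to a coordinate of $f\circ Q_i-f$ gives $|f(Q_ih)-f(h)|\ge\lambda$ with probability at least $1-\eta^3$. As $\lambda-m\lambda^2>\delta$, the whole set is then disjoint from $V(\{h\},\delta)$. The total failure probability is at most $(8m+2)\eta^3\le\eta$. $\square$

*Proof of Theorem 2.* Fix $P\in\mathcal P_2$. Given a set $H$ with $1\le|H|\le k$, form $\mathfrak H$ by repeating each element at least $\lfloor k/|H|\rfloor$ times. By (5),

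$$g_{\mathfrak H}(u)\le\epsilon\quad\Longrightarrow\quad R_u\in V(H,4m|H|\epsilon).\tag{8}$$

We choose a small absolute constant $c_1$, and then a large one $C_2$.

Suppose first that $L\ge C_2\ell^2$. Take

$$m=\lfloor c_12^kL/\ell\rfloor,\qquad w=\min\{2\pi,2^{5-k}\pi\},\qquad\eta=1/m.$$

Then $m\ge1000$, $\log m\le\ell$ and $1\le mw\le32\pi c_1L/\ell$. If $k\ge5$, take $A$ from Lemma 5. If $k\le4$, take the whole circle, for which $V(A,\sigma)$ has diameter at most $2\sigma$. In both cases $V(A,\sigma)$ is covered by $2^{k-2}$ sets of diameter at most $\tau$.

Lemma 6 provides two directions for which $V(\{h_0,h\},\delta)$ has the same cover. Lemma 4 then provides $H$ with $|H|\le k$ and $\rho(\cdot,\mathrm I_2)\le2\tau$ on $V(H,2^{-k}\delta)$. By the choice of the constants,

$$\log(1/\delta)\le C_1(32\pi c_1L+\ell^2)\le L/2,\qquad\log(4mk2^k)\le4\ell\le L/2.$$

Hence $4mk\epsilon\le2^{-k}\delta$. By (8) and Lemma 3, $\mathcal E(P,\mathfrak H,\epsilon)\le C/m\le C\ell2^{-k}/L$.

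Suppose now that $L<C_2\ell^2$. It suffices to obtain the bound $C(2^{-k}+\epsilon^{1/13})$. Take $m=\lfloor\min\{2^{k-4},\epsilon^{-1/13}\}\rfloor$ and $\delta=m^{-10}$. We may assume $m\ge1000$, since $a\le2$.

By (6), the set of $y$ with $|S_y|>\tau/m$ has measure at most $4\pi m^{-5}<\tau$, so it does not contain the range of $f_*$. For some $h_0$, the set $V(\{h_0\},\delta)$ is thus covered by $8m$ sets of diameter at most $\tau$. Apply Lemma 4 with $j=\lceil\log_2(8m)\rceil\le k-1$. Since

$$4m(j+1)\epsilon\le4(j+1)m^{-12}\le m^{-11}/16\le2^{-j}\delta,$$

(8) and Lemma 3 again give $\mathcal E(P,\mathfrak H,\epsilon)\le C/m$. $\square$

### 3.3. On random directions in the plane

The gain $2^{-k}$ requires directions adapted to the distribution. Part (i) below is the counterpart for axes of the angular-gap bound in [3, Theorem 4.5]. Part (ii) shows that the random directions of [4] nearly attain it, simultaneously over all candidate axes.

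**Theorem 3.** *Let $d=2$.*

*(i) For any random list $\mathfrak H$ of $k$ directions whose law does not depend on $P$, there is a centered, absolutely continuous $P\in\mathcal P_2$ such that $\mathcal E(P,\mathfrak H,\epsilon)\ge c/(kL)$ with probability at least $9/10$.*

*(ii) If the directions are independent and uniform, and $2\le k\le\epsilon^{-1/7}$, then for every $P\in\mathcal P_2$ we have $\mathcal E(P,\mathfrak H,\epsilon)\le C\log^3(kL)/(kL)$ with probability at least $1-1/L$.*

*Proof.* For (i), use Lemma 1 with $v_1\perp v_2$, $(s_1,s_2)=(1,0)$, $K=1$, $\beta=\pi/(40k)$ and $u=(v_1+v_2)/\sqrt2$. It gives $a(u)\ge c/(kL)$. If the pair $(v_1,v_2)$ is rotated uniformly at random, some $h_j$ is within angle $\beta$ of one of the two lines with probability at most $4k\beta/\pi=1/10$. By Fubini's theorem, the same bound holds for some fixed pair. Lemma 1(i) gives the claim.

For (ii), put $b=\log(kL)$. Cut the circle into $J=\max\{1,\lfloor k/(6b)\rfloor\}\ge k/(12b)$ arcs of length $w=2\pi/J$, and split the directions into two groups of size at least $k/3$. Both groups meet every arc with probability at least $1-1/(2L)$. This is clear for $J=1$, and otherwise the failure probability is at most $2Je^{-k/(3J)}\le2J/(kL)^2$. Work on this event, conditionally on the arc to which each direction belongs. By (5), $g_{\mathfrak H}(u)\le\epsilon$ implies $R_u\in V(\mathfrak H,2mk\epsilon)$.

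Again take $c_1$ small and then $C_2$ large. If $L\ge C_2b^2$, let $m=\lfloor c_1JL/b\rfloor$ and $\eta=1/(2kL)$. Apply Lemma 6 to each of the $J$ arcs $A$, taking $h_0$ from the first group and $h$ from the second. With probability at least $1-1/(2L)$, we get $V(\mathfrak H,\delta)\subset V(\mathbb S^1,\sigma)$. Here

$$\log(1/\delta)\le2C_1(2\pi c_1L+b^2)\le L/2,\qquad\log(2mk)\le3b\le L/2.$$

So $2mk\epsilon\le\delta$, and Lemma 3 bounds the error by $C/m\le Cb^2/(kL)$.

If $L<C_2b^2$, let $m=\lfloor J/(8\pi)\rfloor$. We may assume $m\ge1000$, since otherwise the bound $C/J$ is trivial. Every point of the circle is within $1/(4m)$ of a direction. If $g_{\mathfrak H}(u)\le\epsilon$, Bernstein's inequality for $f\circ R_u-f$ gives $\rho(R_u,\mathrm I_2)\le2mk\epsilon+\frac14\rho(R_u,\mathrm I_2)$. Hence $\rho(R_u,\mathrm I_2)\le3mk^{-6}\le\tau$. By Lemma 3, the error is at most $C/J\le Cb/k\le Cb^3/(kL)$. $\square$

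### 3.4. On logarithmically many directions in any dimension

A weighted form of Lemma 4 shows that $O(L)$ directions control all projections, losing only a factor of order $L$.

**Proposition 1.** *For every $d\ge2$ there is $C_3=C_3(d)$ such that, with $k=\lceil C_3L\rceil$, each $P\in\mathcal P_d$ admits a list $\mathfrak H$ of $k$ directions for which*

$$g_{\mathfrak H}(u)\le\epsilon\quad\Longrightarrow\quad\sup_hW_1(\langle X,h\rangle,\langle R_uX,h\rangle)\le80k\epsilon.$$

*Consequently, $\mathcal E_{d,k}(\epsilon)\le C(L\epsilon)^{2/(d+2)}$.*

*Proof.* Let $\varrho(h,h')=W_1(\langle X,h\rangle,\langle X,h'\rangle)\le\|h-h'\|$ and $\delta=20k\epsilon$. For a list $H$, put

$$D_H(Q)=\sum_{h\in H}\varrho(Qh,h),\qquad Z(H)=\int_{O(d)}e^{-D_H(Q)/\delta}\,dQ,$$

where $dQ$ is the Haar probability measure.

Suppose that $D_H(Q_0)\le\delta/10$ and $\varrho(Q_0h^*,h^*)>4\delta$ for some $Q_0$ and $h^*$. Append $h^*$ to $H$ to obtain $H_1$. By invariance of the Haar measure,

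$$Z(Q_0H_1)=\int\exp\Big(-\frac1\delta\sum_{h\in H_1}\varrho(Qh,Q_0h)\Big)dQ.$$

For every $Q$, we have $\sum_{h\in H}\varrho(Qh,Q_0h)\ge D_H(Q)-\delta/10$. Moreover, one of $\varrho(Qh^*,h^*)$ and $\varrho(Qh^*,Q_0h^*)$ exceeds $2\delta$. Hence

$$Z(H_1)+Z(Q_0H_1)\le e^{1/10}(1+e^{-2})Z(H)\le\tfrac43Z(H).$$

Replacing $H$ by one of these two lists multiplies $Z$ by at most $2/3$.

Start with the empty list, for which $Z=1$, and repeat this step while possible. A list of length $k$ has $D_H(Q)\le\delta$ whenever $\|Q-\mathrm I_d\|\le\epsilon$. For such a list, $Z(H)\ge c\epsilon^{d(d-1)/2}>(2/3)^k$ if $C_3$ is large. So the process stops with fewer than $k$ directions. Complete the list arbitrarily to obtain $\mathfrak H$.

If $g_{\mathfrak H}(u)\le\epsilon$, then $D_H(R_u)\le2k\epsilon=\delta/10$. Since the process has stopped, $\varrho(R_uh,h)\le4\delta$ for all $h$. The last assertion follows from (1). $\square$

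## 4. Consequences for the plug-in estimator

Let $X_1,\dots,X_n$ be a sample from $P\in\mathcal P_d$, split into two balanced groups. Define $\widehat g_{n,\mathfrak H}$ as $g_{\mathfrak H}$, estimating $F_{\langle X,h\rangle}$ from the first group and $F_{\langle R_uX,h\rangle}$ from the second. The estimator of [4] is

$$\mathcal U_n=\{u:\widehat g_{n,\mathfrak H}(u)<\epsilon_n\},\qquad\epsilon_n=\log n/\sqrt n.$$

We allow $\mathfrak H$ to depend on the sample. Put $\ell_n=k+\log\log n$.

**Theorem 4.** *Let $n\ge n_0(d)$. Each conclusion below holds with probability at least $1-1/n$, together with $\mathcal U\subset\mathcal U_n$.*

*(i) For every $k\ge1$ there is a centered, absolutely continuous $P\in\mathcal P_d$, depending on $n$ and $k$, whose axes are the coordinate axes and for which the following holds simultaneously for all lists of $k$ directions. The set $\mathcal U_n$ contains a point $u$ at angle at least $\pi/8$ from every true axis, with*

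$$a(u)\ge c\,\ell_n^{-6}\,2^{-k/\lfloor d/2\rfloor}/\log n.$$

*(ii) For $d=2$ and $k\ge2$, one can choose $k$ directions from the sample so that, for any $P\in\mathcal P_2$, all $u\in\mathcal U_n$ satisfy*

$$a(u)\le C\ell_n^2\,2^{-k}/\log n+C\epsilon_n^{1/13}.$$

*(iii) For every $d\ge2$, one can choose at most $C\log n$ directions from the sample so that, for any $P\in\mathcal P_d$, all $u\in\mathcal U_n$ satisfy*

$$\sup_hW_1(\langle X,h\rangle,\langle R_uX,h\rangle)\le\frac{C\log^2n}{\sqrt n},\qquad a(u)\le C\Big(\frac{\log^2n}{\sqrt n}\Big)^{2/(d+2)}.$$

*Proof.* By the Vapnik–Chervonenkis inequality [7, Chapter 12], the empirical measures of both groups are within $\epsilon_n/4$ of $P$ on all half-spaces, except with probability at most $Cn^{d+1}e^{-c\log^2n}\le1/n$. On this event, $|\widehat g_{n,\mathfrak H}(u)-g_{\mathfrak H}(u)|\le\epsilon_n/2$ for all $\mathfrak H$ and $u$. Thus

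$$\{g_{\mathfrak H}\le\epsilon_n/4\}\subset\mathcal U_n\subset\{g_{\mathfrak H}\le3\epsilon_n/2\}.$$

The first inclusion gives $\mathcal U\subset\mathcal U_n$. Together with Theorem 1 for $\epsilon=\epsilon_n/4$, it also gives (i).

For (ii) and (iii), let $P_n\in\mathcal P_d$ be the empirical measure of the whole sample. Choose the directions that Theorem 2 or Proposition 1 provides for $P_n$ at tolerance $2\epsilon_n$. On the same event, the criteria $g_{\mathfrak H}$ of $P_n$ and of $P$ differ by at most $\epsilon_n/2$. The stated bounds therefore hold for $P_n$ at every $u\in\mathcal U_n$. Corresponding projections of $P_n$ and $P$ are within $\epsilon_n/2$ in $W_1$, and (1) gives $W_1(P_n,P)\le C\epsilon_n^{2/(d+2)}$. The triangle inequality transfers the bounds to $P$. $\square$

**Remark 1.** Part (i) is compatible with the consistency theorem of [4], where $P$ is fixed. It shows that a uniform guarantee $a(u)\le n^{-\alpha}$ on $\mathcal U_n$, for a fixed $\alpha>0$, requires

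$$k\ge\big(\alpha\lfloor d/2\rfloor-o(1)\big)\log_2n$$

directions, even if they are chosen with knowledge of $P$. By (iii), this order suffices for every $\alpha<1/(d+2)$. For planar directions chosen without regard to $P$ or the sample, Theorem 3(i) raises the requirement to $k\ge cn^\alpha/\log n$.
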